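# On sensitivity analysis after inexact Mahalanobis matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matched observational studies often conclude with Rosenbaum's sensitivity analysis, whose justification requires exact matches. We show that random sampling justifies it after optimal Mahalanobis matching in every dimension $d\ge2$, provided that propensity scores are below one-half. The guarantee is uniform over outcome distributions and needs no smoothness. Sampling also forces a fixed fraction of the pairs to escape the hidden confounder. As a result, a sign test that is insensitive to a bias of $\Gamma$ by the usual calculation is asymptotically insensitive to every bias below $\Gamma^2$. We find the sharp conversion for every monotone signed rank statistic and give a test that attains it.

## 1 Introduction

### 1.1 Motivation

A matched study reports a randomization p-value, followed by the amount of hidden bias $\Gamma$ that would be needed to explain the finding away [14]. Both calculations treat the pairs as fixed and the assignments within them as independent coin flips. Inexact matching breaks this model in two ways. Paired units have different covariates, and the pairing is itself a function of the assignments [12, 13].

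Guo & Rothenhäusler [5] asked whether random sampling can supply the missing justification. For the randomization p-value their answer is discouraging: beyond a few covariates, the analyst needs a nearly correct outcome model. Jin [7] has since located the boundary for matching on squared distances. With smooth outcomes, the unadjusted test is valid for $d\le3$ and can fail for $d=4$.

The corresponding question for the sensitivity analysis is posed in [5, Section 4]. It is arguably the more consequential one, since few analysts believe that $\Gamma=1$. The closest result is due to Li [10], who justifies Rosenbaum's calculation after inexact matching by changing the meaning of $\Gamma$. There, $\Gamma$ must bound the product of the hidden bias and a ratio of unknown outcome densities at the two covariate values. Without assumptions on the outcomes, that ratio is unbounded.

This article answers the question with $\Gamma$ keeping its usual meaning.

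### 1.2 Outline and overview of results

Section 2 studies the conventional sensitivity analysis and has three findings.

1) **Validity.** For every $\Gamma>1$, the analysis based on the sign test, Wilcoxon's test or any other signed rank test with positive monotone scores is asymptotically valid. This holds uniformly over outcome distributions, with or without regression adjustment. For other monotone scores that are not concentrated on a vanishing fraction of pairs, any fixed increase in $\Gamma$ suffices.

2) **Calibration.** The analysis protects against more bias than it claims. Against a hidden bias of $\Gamma$, it is enough to run the sign test at any value above $\sqrt\Gamma$, or Wilcoxon's test at any value above $\Gamma(\sqrt\Gamma+3)/(3\sqrt\Gamma+1)$. These thresholds cannot be lowered.

3) **Reversibility.** Both findings rest on a limit theorem for optimal matching. A typical pair, with its discrepancy magnified by $n^{1/d}$, converges in total variation to a law that is symmetric in its two members.

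Section 3 gives a test that removes the conservativeness. Its p-value is never larger than Rosenbaum's, and under exact matching it is valid and sharp in finite samples.

Several authors have obtained less pessimistic analyses by bounding the average bias or restricting the law of the confounder [4, 6, 11]. Our gain needs no such restriction. In the notation of Fogarty & Hasegawa [4], the typical bias $\bar\Gamma$ is automatically at most $\sqrt\Gamma$ when units are sampled independently and then matched. It is also known that larger matched sets are less sensitive to bias [17, 18]. Our results show that pairs enjoy a gain of this kind once their origin in a random sample is taken into account.

### 1.3 Setting

Units $(X_i,Y_i(0),Y_i(1),Z_i)$, $i\le n$, are independent draws from $P$. We observe the covariates $X_i\in\mathbb R^d$, the binary treatment $Z_i$ and the outcome $Y_i=Y_i(Z_i)$, and we test Fisher's sharp null hypothesis $Y(0)=Y(1)$. Write $Q$ for the law of $(X,Z)$ and $e(x)=P(Z=1\mid X=x)$.

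Rosenbaum's model posits a variable $U\in[0,1]$ such that $Y\perp Z\mid X,U$ and the odds of treatment given $(X,U)$ are $\ell(X)\Gamma^U$. Under the null, this is equivalent to

$$\ell(X)\le \frac{P(Z=1\mid X,Y)}{P(Z=0\mid X,Y)}\le\Gamma\,\ell(X).\tag{1}$$

Let $H(\Gamma)$ be the set of null distributions satisfying (1) for some measurable $\ell:\mathbb R^d\to[0,\infty)$. Let $H(\Gamma;Q,\ell)$ be the subset with a given $Q$ and $\ell$, neither of which is known to the analyst. Once a law for $(X,U,Z)$ is fixed, this subset contains the distribution produced by *every* conditional law of $Y$ given $(X,U)$.

Tan's marginal sensitivity model with parameter $\Lambda$ [21, 23] is the special case $\Gamma=\Lambda^2$, $\ell=e/\{\Lambda(1-e)\}$.

Each of the $N$ treated units $i$ is matched to a control $m(i)$, using the Mahalanobis distance from the sample covariance matrix $\hat\Sigma$. Optimal matching [15] minimizes the sum of these distances without reusing controls. Matching with replacement takes the nearest control. Ties are broken without reference to outcomes.

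**Assumption 1.** The distribution $Q$ and the matching satisfy the following.

(a) *Covariates.* $X$ has a Lebesgue density and a finite, nonsingular covariance matrix.

(b) *Treated units exist.* $P(Z=1)>0$.

(c) *Enough controls.* Either matching is optimal, $d\ge2$ and $e(X)<1/2$ almost surely, or matching is with replacement and $e(X)<1$ almost surely.

No continuity or bounded support is required. If $P\{e(X)>1/2\}>0$, pair matching is biased even in the limit [5, 19]. Under Assumption 1 the matching exists with probability tending to one, and we ignore the complementary event.

## 2 Asymptotics of the conventional sensitivity analysis

### 2.1 The sensitivity analysis after matching

Fix a measurable feature map $\psi:\mathbb R^d\to\mathbb R^{d'}$. For $\beta\in\mathbb R^{d'}$, define

$$D_i=Y_i-Y_{m(i)}-\beta^\top\{\psi(X_i)-\psi(X_{m(i)})\},\qquad T=\frac1N\sum_{Z_i=1}q_i\operatorname{sgn}(D_i).$$

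The unadjusted analysis has $\beta=0$. We call the scores $q_i\ge0$ *monotone* if $|D_i|\le|D_j|$ implies $q_i\le q_j$. This covers the sign, Wilcoxon and McNemar statistics, the difference of means, and M-statistics with monotone scores. With $q_{(1)}\le\dots\le q_{(N)}$ the ordered scores, set

$$\bar q_\rho=\frac1N\sum_{j>(1-\rho)N}q_{(j)},\qquad \bar q=\bar q_1,\qquad \|q\|^2=\frac1N\sum_{j}q_{(j)}^2 .$$

Rosenbaum's p-value is $p_\Gamma=\mathbb P(N^{-1}\sum_i q_iS_i\ge T\mid\text{data})$, where the $S_i\in\{\pm1\}$ are independent with mean

$$\theta(\Gamma)=\frac{\Gamma-1}{\Gamma+1}.$$

After matching with replacement, we compute it as though the pairs were disjoint. In large samples it compares $T$ with $\theta(\Gamma)\bar q$, the value obtained when every pair is confounded.

### 2.2 The fraction of confounded pairs

Under sampling, not every pair can be confounded. To see why, suppose that $U$ is binary and a pair is exactly matched. Let $a$ be the probability that only the treated unit has $U=1$, and $b$ the probability that only the control does. Then $a=\Gamma b$.

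The two units are independent given their covariates, so the two ways of agreeing on $U$ have probabilities with product $ab$. Their sum is therefore at least $2\sqrt{ab}$. It follows that

$$a+b\le\rho(\Gamma):=\frac{1+\Gamma}{(1+\sqrt\Gamma)^2}.$$

Pairs that agree on $U$ are as good as randomized. They make up at least 48% of the study when $\Gamma=2$, and at least 37% when $\Gamma=9$.

The worst case occurs when the confounded pairs receive the largest scores. Define $P^*_\Gamma$ by drawing $(X,Z)\sim Q$, setting $V=Z$ with probability $\sqrt\Gamma/(1+\sqrt\Gamma)$ and $V=1-Z$ otherwise, and taking $Y=3V+\mathrm{Uniform}(0,1)$. This distribution satisfies (1) with $\ell=e/\{\sqrt\Gamma(1-e)\}$.

Our main result is that this picture survives inexact matching.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\Gamma\ge1$ and $\ell$. There are random variables $\varepsilon_n$, tending to zero in probability uniformly over $H(\Gamma;Q,\ell)$, such that*

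$$T\le\theta(\Gamma)\,\bar q_{\rho(\Gamma)}+\varepsilon_n\|q\|\tag{2}$$

*simultaneously for all $\beta$ and all monotone scores. Under $P^*_\Gamma$ with $\beta=0$, we have $T=\theta(\Gamma)\bar q_{\rho(\Gamma)}+o_P(1)\|q\|$ simultaneously for all monotone scores.*

Because the bound is simultaneous, the regression coefficient and the scores may be chosen after seeing the data. The regression may be arbitrarily misspecified.

### 2.3 Validity and calibration

Suppose that the true bias is at most $\Gamma$ and the analyst computes $p_{\Gamma_0}$.

**Corollary 1.** *Under the conditions of Theorem 1, fix $\Gamma_0\ge1$, $c>0$ and $\alpha\in(0,1)$. Uniformly over $H(\Gamma;Q,\ell)$, the probability tends to zero that some $\beta$ and some monotone scores satisfy both*

$$p_{\Gamma_0}<\alpha\qquad\text{and}\qquad\theta(\Gamma_0)\bar q-\theta(\Gamma)\bar q_{\rho(\Gamma)}\ge c\|q\| .$$

The second condition involves only the observed scores. When $\Gamma_0>\Gamma$, it holds for some $c$ as long as $\bar q/\|q\|$ stays away from zero. When $\Gamma_0=\Gamma>1$, it requires that the smallest $(1-\rho)N$ scores not be negligible.

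For signed rank statistics the answer is explicit. Let $q_{(j)}=\varphi\{j/(N+1)\}$, where $\varphi$ is positive, nondecreasing and square-integrable on $(0,1)$. For these statistics we set all p-values to one unless the $|D_i|$ are distinct and nonzero. Tied data are covered by Corollary 1. Define $\Gamma_\varphi$ by

$$\theta(\Gamma_\varphi)=\theta(\Gamma)\,\frac{\int_{1-\rho(\Gamma)}^1\varphi}{\int_0^1\varphi}.\tag{3}$$

**Corollary 2.** *Under the conditions of Theorem 1, fix $\Gamma_0\ge1$ and $\alpha\in(0,1)$.*

*(a) If $\Gamma_0>\Gamma_\varphi$, then $\mathbb P(p_{\Gamma_0}<\alpha)\to0$ uniformly over $H(\Gamma;Q,\ell)$, however $\beta$ is chosen.*

*(b) If $\Gamma_0<\Gamma_\varphi$, then $\mathbb P(p_{\Gamma_0}<\alpha)\to1$ under $P^*_\Gamma$ with $\beta=0$.*

*Moreover, $\Gamma_\varphi<\Gamma$ whenever $\Gamma>1$, and*

$$\Gamma_{\rm sign}=\sqrt\Gamma,\qquad \Gamma_{\rm Wilcoxon}=\Gamma\,\frac{\sqrt\Gamma+3}{3\sqrt\Gamma+1}.$$

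Taking $\Gamma_0=\Gamma$ shows that the existing analysis is asymptotically valid at every $\Gamma>1$. For these statistics, the failure of validity in higher dimensions is confined to the single value $\Gamma=1$.

The corollary also links the two standard sensitivity models. Rosenbaum's sign test at $\Gamma_0$ is valid under the marginal sensitivity model for every $\Lambda<\Gamma_0$, and for no $\Lambda>\Gamma_0$.

### 2.4 The issue of dependence

It may seem that any margin in $\Gamma$ should absorb discrepancies that tend to zero. The following example shows otherwise.

**Example 1.** *(A fixed population).* Let unit $j\le n$ have scalar covariate $3^{j-n}$ and outcome $j$. Assign treatment by independent coin flips with a common probability in $(0,1/2)$. There is no effect and no confounding, and the average discrepancy after optimal matching is $O_P(1/n)$. Yet all but $O_P(1)$ of the differences are positive. The sign test therefore has $p_\Gamma\to0$ in probability for every $\Gamma$.

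So Theorem 1 has no counterpart for arbitrary fixed populations. When outcomes may vary on the scale of the discrepancies, close matches are not enough. The positions of two paired units must also carry no information about which one is treated. Under sampling, this holds in the limit.

**Theorem 2.** *Suppose that Assumption 1 holds. There is a probability density $F$ on $\mathbb R^d\times\mathbb R^d$ with $F(x,z)=F(x,-z)$ and the following property. For every fixed $k$, if $I_1,\dots,I_k$ are drawn independently and uniformly from the treated units, then*

$$\big(X_{I_j},\;n^{1/d}(X_{m(I_j)}-X_{I_j})\big)_{j\le k}$$

*converges in total variation to $k$ independent draws from $F$.*

For matching with replacement this is straightforward. For optimal matching, one must rule out long chains of displaced matches that push pairs in a preferred direction. We show that a typical pair is determined by nearby points, however the rest of the sample competes for controls at the boundary of a large window.

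## 3 The sharp signed rank test

### 3.1 The reference distribution

Theorem 1 suggests a reference distribution in which only the top ranks are biased. Draw $K\sim\mathrm{Binomial}(N,\rho(\Gamma))$. Given $K$, let $S_1,\dots,S_N$ be independent signs, with mean zero for $j\le N-K$ and mean $\theta(\Gamma)$ for $j>N-K$. For a signed rank statistic, define

$$T^*=\frac1N\sum_{j=1}^Nq_{(j)}S_j,\qquad p^*_\Gamma=\mathbb P(T^*\ge T\mid\text{data}).$$

At $\Gamma=1$ this is the usual randomization p-value. For the sign test it is a binomial tail with success probability $\sqrt\Gamma/(1+\sqrt\Gamma)$. Reference distributions with different biases in different pairs also appear in [22].

### 3.2 Validity and sharpness

**Theorem 3.** *We always have $p^*_\Gamma\le p_\Gamma$. In addition:*

*(a) Suppose that $N$ disjoint pairs are formed without reference to outcomes and are exactly matched on $X$. Then $\mathbb P(p^*_\Gamma\le\alpha)\le\alpha$ for every $n$, every $\alpha\in(0,1)$ and every $P\in H(\Gamma)$.*

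*(b) Under $P^*_\Gamma$ with $\beta=0$, for any disjoint pairs formed without reference to outcomes, $T$ has exactly the law of $T^*$ given $N$.*

*(c) Under Assumption 1, for every $\Gamma'<\Gamma$ and $\alpha\in(0,1)$, $\mathbb P(p^*_\Gamma<\alpha)\to0$ uniformly over $H(\Gamma';Q,\ell)$.*

By (a) and (b), $T^*$ is the exact least favorable distribution under sampling. Rosenbaum's bound is sharp conditionally on the paired units, but sampling does not produce its worst case.

### 3.3 Numerical examples

The table inverts (3). If the conventional analysis rejects at $\Gamma_0$, then in large samples the finding cannot be explained by any bias below the tabulated value.

| Reported $\Gamma_0$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Wilcoxon test | 1.72 | 2.51 | 4.26 | 8.17 | 19.2 |
| Sign test | 2.25 | 4 | 9 | 25 | 100 |

The same conversion applies to the design sensitivity, the value of $\Gamma$ at which the limiting power falls from one to zero [16].

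**Example 2.** *(Gaussian differences).* Let the $D_i$ be independent $N(1/2,1)$. The conventional design sensitivities are 2.24 for the sign test and 3.17 for Wilcoxon's test. With $p^*_\Gamma$ they become 5.02 and 4.58, which reverses the usual ranking.

**Example 3.** *(Cauchy differences).* Let $D_i-1$ be independent standard Cauchy variables. The odds of a positive sign given $|D_i|=t$ are $\{1+(t+1)^2\}/\{1+(t-1)^2\}$, which lies between $1$ and $3+2\sqrt2\approx5.83$. For larger $\Gamma$, the differences therefore obey the conventional null model, and no conventional test based on them has power above its level.

However, $P(D_i>0)=3/4$, so the sign test with $p^*_\Gamma$ has power tending to one for all $\Gamma<9$. This gain cannot be obtained in the conventional analysis by changing the scores.

## 4 Discussion

Random sampling gives only a fragile justification for the paired randomization test. It gives a much stronger one for the sensitivity analysis, and it shows that rank-based sensitivity values understate the evidence.

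The results have limits. Theorem 1 gives no rate, and convergence may be slow when $d$ is large. It says nothing at the boundary $\Gamma_0=\Gamma_\varphi$, which includes the randomization test. The gain relies on units being sampled independently before matching, so it does not apply to natural pairs such as siblings. There is also no general gain for McNemar's test, because all of its nonzero scores can fall on confounded pairs. Finally, Theorems 1 and 2 do not cover mixtures of discrete and continuous covariates.

## A Proofs of main results

We write $\theta=\theta(\Gamma)$ and $\rho=\rho(\Gamma)$. Theorem 2 is proved in Appendix B, which does not use this appendix.

### A.1 A technical lemma

The reduction below parallels the reduction to randomized response in differential privacy [8]. Its final inequality is a form of the sharp comparison between total variation and Hilbert's projective metric [2].

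**Lemma 1.** *If $P\in H(\Gamma;Q,\ell)$, one can adjoin a variable $V\in\{0,1\}$ such that $Y\perp Z\mid X,V$ and the law of $(X,V,Z)$ depends only on $(\Gamma,Q,\ell)$. Put*

$$\pi_z(v\mid x)=P(V=v\mid X=x,Z=z),$$

$$a(x)=\pi_1(1\mid x)\pi_0(0\mid x),\qquad b(x)=\pi_1(0\mid x)\pi_0(1\mid x).$$

*Then $a=\Gamma b$ and $a+b\le\rho$ for almost every $x$ with $0<e(x)<1$.*

*Proof.* Let $e_v=\Gamma^v\ell/(1+\Gamma^v\ell)$. By (1),

$$P(Z=1\mid X,Y)=(1-w)e_0(X)+we_1(X)$$

for some $w=w(X,Y)\in[0,1]$. Take $w=0$ where $e_0=e_1$. Draw $(X,Y)$, then $V\sim\mathrm{Bernoulli}(w)$, then $Z\sim\mathrm{Bernoulli}(e_V(X))$. This reproduces $P$ and gives the conditional independence. The identity $e=e_0+(e_1-e_0)P(V=1\mid X)$ determines the law of $(X,V,Z)$.

Bayes' rule gives $a=\Gamma b$. The two remaining products $\pi_1(v\mid x)\pi_0(v\mid x)$ multiply to $ab$, so their sum is at least $2\sqrt\Gamma\,b$. Hence $1\ge(1+\sqrt\Gamma)^2b$, and $a+b=(1+\Gamma)b\le\rho$. ∎

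Under $P^*_\Gamma$ we use the variable $V$ from its definition. It satisfies the conditional independence, $a=\Gamma b$ and $a+b=\rho$.

### A.2 Proof of Theorem 1

#### A.2.1 Preparation

Let $\xi_i=V_i-V_{m(i)}$ and $\bar\rho=\mathbb E\{a(X)+b(X)\mid Z=1\}\le\rho$. Define

$$\delta_n=\sup_{\beta,\;t\ge0}\Big|\frac1N\sum_{Z_i=1}(1-\theta\xi_i)\operatorname{sgn}(D_i)\mathbb I\{|D_i|>t\}\Big|+\Big|\frac1N\sum_{Z_i=1}|\xi_i|-\bar\rho\Big|.$$

**Lemma 2.** *$\mathbb E\delta_n\to0$ uniformly over $H(\Gamma;Q,\ell)$.*

*Proof.* Fix $k$, draw $k$ pairs as in Theorem 2, and put $h=n^{-1/d}$. By that theorem, the $2k$ units are distinct with probability tending to one. Given all covariates and treatments, the $V_i$ are independent with laws $\pi_{Z_i}(\cdot\mid X_i)$. So the $k$ vectors

$$\big(X_I,\;h^{-1}(X_{m(I)}-X_I),\;V_I,\;V_{m(I)}\big)$$

are within $o(1)$ in total variation of independent draws from $F(x,z)\pi_1(v\mid x)\pi_0(v'\mid x+hz)$.

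For any integrable $G$, continuity of translation in $L^1$ and dominated convergence give

$$\iint|G(x+hz,z)-G(x,z)|\,dx\,dz\to0\qquad(h\to0).\tag{4}$$

Applying (4) to $F$ and to $F\pi_0$ lets us replace the preceding density by

$$G_{vv'}(x,z)=F(x,z)\pi_1(v\mid x)\pi_0(v'\mid x).$$

A further application replaces it by $G_{vv'}(x+hz/2,z)$.

This last density describes an *ideal pair*. Draw $(M,\zeta,V,V')$ from $G$, and place the treated unit at $M-h\zeta/2$ and the control at $M+h\zeta/2$. Then attach outcomes independently, using the law of $Y$ given $(X,V)$. Attaching outcomes cannot increase total variation distance, and the earlier steps involve only $(\Gamma,Q,\ell)$. Thus the $k$ sampled pairs are within $o(1)$ of $k$ independent ideal pairs, uniformly in $P$.

For an ideal pair, let $g=\operatorname{sgn}(D)\mathbb I\{|D|>t\}$, and let $\gamma(v,v')$ be its mean given $M$, $V=v$ and $V'=v'$. Given $M$, the vector $\zeta$ is symmetric and independent of $(V,V')$. Exchanging the two units reverses the sign of $g$, so $\gamma(v,v')=-\gamma(v',v)$. Since $(1+\theta)/(1-\theta)=\Gamma$,

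$$\mathbb E\{(1-\theta\xi)g\mid M\}=\gamma(1,0)\{(1-\theta)a(M)-(1+\theta)b(M)\}=0 .$$

Also $\mathbb E|\xi|=\bar\rho$, because $M$ has the law of $X$ given $Z=1$.

For each of the three values of $\xi$, the function $g$ is a difference of indicators of half-spaces in $\mathbb R^{1+d'}$. The Vapnik–Chervonenkis inequality [3, Chapters 12–13] therefore gives constants $c_k\to0$, depending only on $k$ and $d'$, with the following property. For $k$ independent pairs from any distribution, the expected maximal deviation of the sample means of $(1-\theta\xi)g$ and $|\xi|$ from their expectations is at most $c_k$.

Apply this once to sampling from the $N$ observed pairs and once to the ideal pairs. This gives $\mathbb E\delta_n\le4c_k+o(1)$ uniformly in $P$. Now let $k\to\infty$. ∎

#### A.2.2 Proof of the Theorem

Fix $\beta$ and monotone scores. Apart from pairs with $D_i=0$, each set $\{i:q_i>y\}$ has the form $\{i:|D_i|>t\}$ for some $t\ge0$. It also contains at most $N\|q\|^2/y^2$ pairs. Writing $q_i=\int_0^\infty\mathbb I\{q_i>y\}\,dy$, we obtain

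$$\Big|T-\frac\theta N\sum_{Z_i=1}q_i\xi_i\operatorname{sgn}(D_i)\Big|\le\int_0^\infty\min\Big(\delta_n,\frac{2\|q\|^2}{y^2}\Big)dy\le3\sqrt{\delta_n}\,\|q\|.\tag{5}$$

At most $(\rho+\delta_n)N$ pairs have $\xi_i\neq0$. By Cauchy–Schwarz, any set of at most $\delta_nN$ scores has sum at most $N\sqrt{\delta_n}\|q\|$. So (2) holds with $\varepsilon_n=4\sqrt{\delta_n}$.

Under $P^*_\Gamma$ with $\beta=0$, pairs with $\xi_i\ne0$ have $|D_i|>2$ and $\operatorname{sgn}(D_i)=\xi_i$. All other pairs have $|D_i|<1$. The former therefore carry the largest scores, and their number is $\{\rho+o_P(1)\}N$. The last claim follows from (5) and Cauchy–Schwarz. ∎

### A.3 Proofs of Corollaries 1 and 2

The reference variable for $p_{\Gamma_0}$ has mean $\theta(\Gamma_0)\bar q$ and variance at most $\|q\|^2/N$. If all scores vanish, then $p_{\Gamma_0}=1$. Otherwise, suppose that the score condition of Corollary 1 holds and $\varepsilon_n\le c/2$. Then (2) and Chebyshev's inequality give $p_{\Gamma_0}\ge1-4/(Nc^2)$. This proves Corollary 1.

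For signed rank scores, $\bar q_\rho\to\int_{1-\rho}^1\varphi$, $\bar q\to\int_0^1\varphi$ and $\|q\|^2\to\int_0^1\varphi^2$. Part (a) of Corollary 2 now follows from Corollary 1. Part (b) follows from the last claim of Theorem 1 and Chebyshev's inequality.

Positivity of $\varphi$ gives $\Gamma_\varphi<\Gamma$ for $\Gamma>1$. Finally, put $s=\sqrt\Gamma$. For $\varphi=1$ and for $\varphi(u)=u$, the right side of (3) equals, respectively,

$$\theta\rho=\frac{s-1}{s+1}\qquad\text{and}\qquad\theta\rho(2-\rho)=\frac{s^3+3s^2-3s-1}{(s+1)^3}.$$

Inverting $\theta$ gives $s$ and $s^2(s+3)/(3s+1)$. ∎

### A.4 Proof of Theorem 3

Raising the mean of a sign increases the reference variable stochastically, so $p^*_\Gamma\le p_\Gamma$.

(a) Condition on the covariates, the treatments and the matching. The pairs are independent, and by Lemma 1 each has $\xi_i\ne0$ with probability at most $\rho$. The number of such pairs is thus stochastically smaller than $K$.

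Condition further on the unordered values $\{(V_i,Y_i),(V_{m(i)},Y_{m(i)})\}$ in every pair. This fixes the ranks and determines whether there are ties or zeros, in which case $p^*_\Gamma=1$. Otherwise the signs are independent. They are fair when $\xi_i=0$, and they have mean $\pm\theta$ when $\xi_i\neq0$, because $a=\Gamma b$.

Replacing each mean $-\theta$ by $\theta$ increases $T$ stochastically. So does exchanging a biased sign on a score $q$ with a fair sign on a score $q'\ge q$. Indeed, the exchange preserves the probabilities of $\pm(q+q')$ and moves probability from $q-q'$ to $q'-q$. We may therefore place all biased signs on the top ranks, and then increase their number to $K$. This gives $\mathbb P(T\ge t,\text{ no ties or zeros})\le\mathbb P(T^*\ge t)$ for every $t$, which proves (a).

(b) Under $P^*_\Gamma$, the pairs independently have $\xi_i\neq0$ with probability $\rho$, and those pairs occupy the top ranks. Given $|\xi_i|$, the sign of $D_i$ has mean $\theta|\xi_i|$. It is independent of $|D_i|$, because a difference of two independent uniforms is symmetric.

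(c) We have $T^*\to\theta(\Gamma)\int_{1-\rho(\Gamma)}^1\varphi$ in probability. This limit is strictly increasing in $\Gamma$, since $\theta$ and $\rho$ are. Now apply Theorem 1 at $\Gamma'$. ∎

### A.5 Details for Example 1

Suppose that treated unit $j$ is matched to a control on its right. Every control on its left is closer, so all of those controls are in use. None of them is matched to a treated unit right of $j$, since exchanging the two controls would shorten the matching. Hence treated units form a majority of units $1,\dots,j$.

By the strong law of large numbers, this happens for only finitely many $j$. All other treated units are matched to the left and have positive differences. Their discrepancies sum to at most $\sum_j3^{j-n}<3/2$, and each remaining discrepancy is at most one. ∎

## B Proof of Theorem 2

We write $|z|$ for the Euclidean norm, $B(x,r)$ for an open Euclidean ball, and $|A|$ for the size of a finite set. An *$r$-cell* is a cube of the standard grid with side $r$.

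We use the Mecke formula [9, Chapter 4]. For a Poisson process $\Pi$ of constant intensity $\lambda$, a bounded subset $B$ of its domain, and nonnegative $\Phi$,

$$\mathbb E\sum_{y\in\Pi}\Phi(y,\Pi-y)=\lambda\int\mathbb E\,\Phi(y,\Pi)\,dy,\tag{6}$$

$$\mathbb E\sum_{E\subset\Pi\cap B}\Phi(\Pi\setminus E)=e^{\lambda\operatorname{vol}B}\,\mathbb E\,\Phi(\Pi).\tag{7}$$

The second identity follows by iterating the first and summing over $|E|$.

### B.1 Preparation

Fix a norm $\|\cdot\|$. For finite sets $A$ of treated points and $W$ of controls with $|A|\le|W|$, let $c(A,W)$ be the least total distance of a matching of $A$ into $W$. A control that a matching does not use is *free*. Define the *marginal cost* of $t\in A$ and, when $|A|<|W|$, the *price* of $w\in W$ by

$$u(t;A,W)=c(A,W)-c(A-t,W),\qquad s(w;A,W)=c(A,W-w)-c(A,W).$$

**Lemma 3.** *The following hold whenever the quantities are defined.*

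*(a) Both $u$ and $s$ are nonnegative, nondecreasing in $A$ and nonincreasing in $W$.*

*(b) Given an optimal matching of $(A,W)$ and $A'\subset A$, some optimal matching of $(A',W)$ uses only controls that the first one uses.*

*(c) If an optimal matching pairs $t$ with $m(t)$ and leaves $w$ free, then $\|t-m(t)\|\le u(t;A,W)\le\|t-w\|$.*

*(d) $s(y;A,W+y)=\max\big[0,\;\max_{t\in A}\{u(t;A,W)-\|t-y\|\}\big]$.*

*(e) Every optimal matching of $(A+x,W)$ pairs $x$ with a minimizer of $\|x-w\|+s(w;A,W)$.*

*Proof.* Shapley [20] proved that the value of a maximum-weight assignment is submodular in the agents on either side and has increasing differences between the two sides. With weights $C-\|t-w\|$ for a large constant $C$, that value is $C|A|-c(A,W)$. This gives the monotonicity in (a). Nonnegativity is immediate.

For (b), call the given matching $M$. Choose an optimal matching $M'$ of $(A',W)$ that shares as many pairs with $M$ as possible. Suppose that $M'$ uses a control that $M$ does not. The alternating path starting there ends at a control, because $M$ matches every treated point. Exchanging $M$ and $M'$ along this path gives two matchings with the same total cost, so both are optimal. This contradicts the choice of $M'$.

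The first inequality in (c) follows by deleting the pair containing $t$. For the second, use (b) to match $A-t$ optimally without $w$, and add the pair $(t,w)$. Parts (d) and (e) follow by minimizing over the possible partners of $y$ and of $x$. ∎

The next lemma shows that free controls are widespread. Fix $\kappa\in(0,1/2)$. Call an $r$-cell *rich* if its controls at distance more than $\kappa r$ from its boundary outnumber its treated points by at least $\kappa r^d$.

**Lemma 4.** *Suppose that $|z|/2\le\|z\|\le2|z|$ for all $z$. Let $L$ be the sum, over all $\sqrt r$-cells, of the positive part of the number of treated points minus the number of controls. In any optimal matching of $(A,W)$, the number of rich $r$-cells without a free control is at most*

$$\frac1{\kappa r^d}\Big(L+\frac{4\sqrt d\,|A|}{\kappa\sqrt r}\Big).$$

*Proof.* After removing $L$ treated points, the rest can be matched within $\sqrt r$-cells. The optimal matching $M'$ supplied by Lemma 3(b) therefore has total Euclidean length at most $4\sqrt{dr}\,|A|$. At most $4\sqrt d|A|/(\kappa\sqrt r)$ of its pairs are longer than $\kappa r$. Exactly $L$ controls are used by the original matching but not by $M'$.

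A rich cell with no free control contains at least $\kappa r^d$ controls that either are among these $L$ or belong to one of the long pairs. ∎

### B.2 Matching in a Poisson window

In this section distances are Euclidean and $d\ge2$. For $w\ne w'$, the function $x\mapsto|x-w|-|x-w'|$ has nonzero gradient away from a line, so its level sets are null. Consequently, for points with a joint density, almost surely every subconfiguration with enough controls has a unique optimal matching. A control is then used exactly when its price is positive.

Let $\Omega=[-R/2,R/2]^d$, and let $\Omega^\circ$ be the concentric cube of side $(1-2\epsilon)R$. For $A,W\subset\Omega$, write $A^\circ,W^\circ$ for their points in $\Omega^\circ$. We use three terms.

- The configuration is *feasible* if $|A|\le|W^\circ|$.
- A subconfiguration $(A',W')$ is *admissible* if $A^\circ\subset A'\subset A$ and $W^\circ\subset W'\subset W$.
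- A point of $A^\circ$ is *pinned* if the configuration is feasible and the point has the same optimal partner in all admissible subconfigurations.

**Lemma 5.** *Let $A$ and $W$ be independent Poisson processes on $\Omega$ with intensities $0<\lambda_1<\lambda_0$. Add a treated point at a uniform position in $\Omega$. Then*

$$\lim_{\epsilon\to0}\limsup_{R\to\infty}\mathbb P(\text{the added point is not pinned})=0.$$

*Proof.* We compare two extreme boundary conditions, in the spirit of [1]. They are the *hard* configuration $(A,W^\circ)$ and the *easy* configuration $(A^\circ,W)$. Denote their marginal costs by $u^+,u^-$ and their prices by $s^+,s^-$. By Lemma 3(a), the values in any admissible subconfiguration lie between these at points of $\Omega^\circ$.

For small $\epsilon$, we have $\mathbb P(|A|<|W^\circ|)\to1$ as $R\to\infty$. For a nonnegative random quantity $\Xi$, write

$$\langle\Xi\rangle=\limsup_{\epsilon\to0}\limsup_{R\to\infty}R^{-d}\,\mathbb E\,\Xi .$$

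*Step 1: the two extremes use nearly the same controls.* For a feasible configuration, put

$$\mathcal D(A,W)=\Omega^\circ\cap\Big(\bigcup_{t\in A}B(t,u^+(t))\setminus\bigcup_{t\in A^\circ}B(t,u^-(t))\Big).$$

Otherwise put $\mathcal D=\emptyset$. By Lemma 3(d), up to a null set, $\mathcal D$ consists of the positions in $\Omega^\circ$ at which a new control would be used in the hard configuration but not in the easy one. By (6), $\lambda_0\mathbb E\operatorname{vol}\mathcal D$ is the expected number of such controls in $W^\circ$, counted on the event $|A|<|W^\circ|$.

Since $s^-\le s^+$, every control of $W^\circ$ used in the easy configuration is also used in the hard one. The hard configuration uses $|A|$ controls of $W^\circ$, and the easy one uses at least $|A^\circ|-|W\setminus W^\circ|$. The difference is at most the number of points in $\Omega\setminus\Omega^\circ$. Hence

$$\mathbb E\operatorname{vol}\mathcal D\le4d\epsilon R^d,\qquad\text{so}\qquad\langle\operatorname{vol}\mathcal D\rangle=0.\tag{8}$$

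*Step 2: most positions are regular.* Let $k_r=\lceil2\lambda_1\operatorname{vol}B(0,10r)\rceil$. Call $x\in\Omega$ *$r$-regular* if all of the following hold:

- the configuration is feasible and $B(x,10r)\subset\Omega^\circ$;
- $B(x,10r)$ contains at most $k_r$ treated points;
- every ball of radius $r$ inside $B(x,10r)$ contains a control that is free in the hard configuration.

We claim that

$$\iota(r):=\langle\operatorname{vol}\{x\in\Omega:x\text{ is not }r\text{-regular}\}\rangle\to0\qquad(r\to\infty).\tag{9}$$

The first condition contributes nothing to $\iota(r)$, and the second contributes $o_r(1)$ by the law of large numbers.

For the third, choose $\kappa$ with $\lambda_0(1-2\kappa)^d-\lambda_1>\kappa$. Apply Lemma 4 to the hard configuration, with cells of side $r'=r/(2\sqrt d)$. A cell inside $\Omega^\circ$ is rich with probability $1-o_r(1)$. Also $\langle L\rangle=o_r(1)$. Indeed, $\sqrt{r'}$-cells not contained in $\Omega^\circ$ contribute nothing in the limit, and the law of large numbers applies to the others because $\lambda_1<\lambda_0$.

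So the total volume $\Xi$ of $r'$-cells inside $\Omega^\circ$ with no free control has $\langle\Xi\rangle=o_r(1)$. Every ball of radius $r$ contains an $r'$-cell. Each cell affects only positions within $10r$ of it, a set whose volume is a bounded multiple of its own. This proves (9).

Regularity has two consequences. First, it is preserved when treated points are deleted, by Lemma 3(b). Second, if $x$ is $r$-regular, then

$$\text{every ball }B(t,u^\pm(t))\text{ that meets }B(x,8r)\text{ has radius less than }r.\tag{10}$$

Otherwise it would contain a ball of radius $r$ inside $B(x,10r)$, and hence a free control. This is ruled out by Lemma 3(c) and $u^-\le u^+$.

*Step 3: marginal costs nearly agree.* For $t\in A^\circ$, call $\Delta(t)=u^+(t)-u^-(t)\ge0$ the *gap* of $t$. Fix $0<\delta<r$. Call $x$ *unstable* if it is $r$-regular and some treated point $t_0\in B(x,r)$ has gap greater than $2k_r\delta$. We will show that deleting some treated points near an unstable position creates a ball of radius $\delta$ inside $\mathcal D$.

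Regard $G(A^\circ)=c(A,W^\circ)-c(A^\circ,W)$ as a function of $A^\circ$, with all other points fixed. Then $\Delta(t)=G(A^\circ)-G(A^\circ-t)$, so $G$ is nondecreasing. After another point $t$ is deleted, the gap of $t_0$ becomes

$$G(A^\circ-t)-G(A^\circ-t-t_0)\ge G(A^\circ-t)-G(A^\circ-t_0)=\Delta(t_0)-\Delta(t).\tag{11}$$

Let $x$ be unstable. Delete treated points of $B(x,10r)$ one at a time, each time choosing one whose current gap is at most $2\delta$, until no such point remains. There are at most $k_r-1$ points other than $t_0$, so (11) shows that $t_0$ is never deleted.

In the final configuration, define

$$\chi(y)=\min_t\{|y-t|-u^-(t)\},$$

where $t$ ranges over the remaining treated points of $B(x,10r)$. This function is 1-Lipschitz, and $\chi(t_0)\le0$. There is a free control $w\in B(t_0,r)$. By Lemma 3(c), $|w-t|\ge u^+(t)>u^-(t)+2\delta$ for each of these $t$, so $\chi(w)>2\delta$.

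Hence $\chi(y)=\delta$ at some point $y$ on the segment from $t_0$ to $w$, and $0<\chi<2\delta$ throughout $B(y,\delta)\subset B(x,3r)$. Since $\chi>0$, and by (10), no point of this ball lies in any $B(t,u^-(t))$. Since $\chi<2\delta$ and the remaining gaps exceed $2\delta$, each point of it lies in some $B(t,u^+(t))$. Thus $B(y,\delta)\subset\mathcal D$ in the final configuration. We have shown that

$$\mathbb I\{x\text{ unstable}\}\operatorname{vol}B(0,\delta)\le\sum_{E\subset A\cap B(x,10r)}\operatorname{vol}\{\mathcal D(A\setminus E,W)\cap B(x,10r)\}.$$

Take expectations using (7), and integrate over $x$. The expected volume of unstable positions is at most $C\,\mathbb E\operatorname{vol}\mathcal D$, where $C$ does not depend on $\epsilon$ or $R$. By (8),

$$\langle\operatorname{vol}\{x:x\text{ unstable}\}\rangle=0.\tag{12}$$

*Step 4: prices nearly agree.* Fix $\eta>0$. Given $r$, choose $\delta<r$ with $2k_r\delta\le\eta$. Suppose that the position of a control $w\in W^\circ$ is $r$-regular and not unstable for the configuration $(A,W-w)$. By (10), only treated points in $B(w,r)$ can contribute to the formula in Lemma 3(d). Their gaps are at most $\eta$, so $s^+(w)-s^-(w)\le\eta$.

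Let $N_\eta$ count the controls in $W^\circ$ with $s^+-s^->\eta$, on the event $|A|<|W^\circ|$. By (6) and (12), $\langle N_\eta\rangle\le\lambda_0\iota(r)$ for every $r$. Letting $r\to\infty$ gives

$$\langle N_\eta\rangle=0.\tag{13}$$

*Step 5: partners agree.* Fix $r$ and $\eta$ afresh, and suppose that $|A|<|W^\circ|$. A treated point added at $x$ is pinned if three conditions hold:

- $x$ is $r$-regular;
- every control in $B(x,r)$ has $s^+-s^-\le\eta$;
- the values $|x-w|+s^-(w)$, for controls $w\in B(x,r)$, differ pairwise by more than $\eta$.

Indeed, $B(x,r)$ contains a control with $s^+=0$. In every admissible subconfiguration, the minimizer in Lemma 3(e) therefore lies in $B(x,r)$. By the last two conditions, it is the minimizer of $|x-w|+s^-(w)$ there.

The second condition fails on a set of volume at most $N_\eta\operatorname{vol}B(0,r)$. For the third, define

$$\omega(z,\eta)=\sup_{c\in\mathbb R}\operatorname{vol}\big\{x\in B(0,r):\big||x|-|x-z|-c\big|\le\eta\big\}.$$

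Summing over pairs of controls and using (13), we find

$$\limsup_{\epsilon\to0}\limsup_{R\to\infty}\mathbb P(\text{not pinned})\le\iota(r)+\lambda_0^2\int_{|z|<2r}\omega(z,\eta)\,dz .$$

For $z\neq0$, the level sets of $|x|-|x-z|$ are null. Its distribution function on $B(0,r)$ is thus uniformly continuous, so $\omega(z,\eta)\to0$ as $\eta\to0$. Let $\eta\to0$ using dominated convergence, and then let $r\to\infty$. ∎

### B.3 Proof of the Theorem

By affine invariance we may assume that $\operatorname{Var}(X)$ is the identity. Then $\hat\Sigma$ tends to the identity in probability, and the estimated Mahalanobis norm $\|\cdot\|$ satisfies the hypothesis of Lemma 4 with probability tending to one. All distances below are magnified by $n^{1/d}$. Let $f$ be the density of $X$, and put $f_1=ef$ and $f_0=(1-e)f$.

*The local limit.* Since $N/n\to P(Z=1)$ in probability, drawing $I_1,\dots,I_k$ is equivalent, up to $o(1)$ in total variation, to choosing $k$ labels at random and conditioning those units to be treated. Almost surely their covariates are distinct Lebesgue points of $f_0$ and $f_1$.

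Apply the Poisson approximation to the binomial at these points, and then dominated convergence. It follows that the $X_{I_j}$, together with the recentered configurations within any fixed magnified distance of them, converge jointly in total variation. The limit consists of $k$ independent copies of the following: draw $X$ given $Z=1$, and surround it with independent Poisson processes of intensities $f_1(X)$ and $f_0(X)$.

We treat optimal matching first. Then $0<f_1(X)<f_0(X)$ almost surely in this limit. Let $I$ be one sampled treated unit.

*Free controls.* We claim that for each fixed $J$,

$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb P\{\text{some ball of radius }r\text{ in }B(X_I,Jr)\text{ has no free control}\}=0.\tag{14}$$

Fix $\kappa$ and put $r'=r/(2\sqrt d)$. Call a treated unit $i$ *typical* if all $r'$-cells inside $B(X_i,Jr)$ are rich and $B(X_i,2Jr)$ contains at most $\kappa^{-1}\operatorname{vol}B(0,2Jr)$ treated points. Let $n\to\infty$ and then $r\to\infty$. By the local limit and the law of large numbers, the probability that $I$ is typical has lower limit at least

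$$\mathbb P\{f_0(X)(1-2\kappa)^d-f_1(X)>\kappa,\ f_1(X)<\kappa^{-1}\mid Z=1\}.$$

This tends to one as $\kappa\to0$.

A given cell lies inside $B(X_i,Jr)$ for at most $O(r^d)$ typical units, since those units are within $2Jr$ of one another. By Lemma 4, the fraction of treated units that are typical but have a cell without a free control inside $B(X_i,Jr)$ is $O(L/N+r^{-1/2})$. The constants depend only on $d$, $J$ and $\kappa$.

Finally, $\mathbb E(L/N)$ is at most the probability that treated points outnumber controls in the $\sqrt{r'}$-cell containing $X_I$. This vanishes as $n\to\infty$ and then $r\to\infty$. This proves (14).

*A local rule.* Place a copy of $\Omega$ so that $X_I$ occupies an independent, uniformly distributed position in it. Let $\zeta^{\epsilon,R}$ be the vector from $X_I$ to its pinned partner in this window, or zero if $X_I$ is not pinned. We claim that

$$\lim_{\epsilon\to0}\limsup_{R\to\infty}\limsup_{n\to\infty}\mathbb P\{\zeta^{\epsilon,R}\ne n^{1/d}(X_{m(I)}-X_I)\}=0.\tag{15}$$

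By the local limit, Lemma 5 and Fatou's lemma, the probability that $X_I$ is not pinned vanishes in this order of limits. Take $r=\epsilon R/5$ and $J=5\sqrt d/\epsilon+5$. By (14), we may also assume that every ball of radius $r$ in $B(X_I,Jr)$ contains a free control.

Suppose that a matched pair $(t,w)$ has an endpoint in the window and $\|t-w\|\ge2r$. By Lemma 3(c), the open $\|\cdot\|$-ball about $t$ of radius $\|t-w\|$ has no free control. It contains $B(t,r)$. It also contains $B(z,r)$, where $z$ is the point of the segment from $t$ to $w$ with $\|z-w\|=2r$, so that $|z-w|\le4r$. One of these two balls lies in $B(X_I,Jr)$, which is a contradiction. Hence every pair touching the window has Euclidean length less than $4r<\epsilon R$.

In particular, any point of the window that is matched to a point outside it lies in $\Omega\setminus\Omega^\circ$. Removing these points leaves an admissible subconfiguration, on which the sample matching is optimal for $\|\cdot\|$.

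In the local limit there are finitely many admissible subconfigurations, and each has a unique Euclidean optimum. These optima are unchanged by all sufficiently small changes of the norm. The window converges in total variation and $\hat\Sigma$ tends to the identity, so the Euclidean and Mahalanobis optima coincide with probability tending to one. The sample matching then pairs $X_I$ with its pinned partner. This proves (15).

For matching with replacement, use instead the vector to the nearest control within Euclidean distance $R$, or zero if there is none. The analogue of (15) holds because $f_0(X)>0$ and the nearest control is unique in the local limit.

*Conclusion.* In the local limit, reflection through the sampled point preserves the law of the Poisson processes and of the window's position. It reverses the vector returned by the local rule.

Let $\mu_{n,k}$ be the joint law in Theorem 2. We have shown that for every $\eta>0$ there is a law $\nu_\eta$, invariant under $(x,z)\mapsto(x,-z)$, such that

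$$\limsup_{n\to\infty}d_{\rm TV}(\mu_{n,k},\nu_\eta^{\otimes k})\le k\eta\qquad\text{for every }k.$$

Taking $k=1$ shows that $\mu_{n,1}$ is Cauchy in total variation. Its limit $\nu$ is within $\eta$ of $\nu_\eta$ for every $\eta$. Hence $\nu$ has the same invariance, and $\mu_{n,k}\to\nu^{\otimes k}$.

Each $\mu_{n,1}$ is absolutely continuous, because the pair is selected from finitely many pairs of sample points with joint densities. Therefore $\nu$ has a density $F$, which may be chosen even in $z$. ∎
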